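# The Price of Movement-Based Step Sizes in Accelerated Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study accelerated variance reduced (VR) methods whose step sizes are computed from how far the iterates move. The method AdaVRAG of Liu, Nguyen, Ene and Nguyen is of this kind. Its best guarantee falls short of that of AdaVRAE, which uses gradient differences, in two ways. It has an extra logarithm of the smoothness parameter $\beta$, and it needs an estimate $\eta$ of the diameter $D$ with $2\eta^2>D^2$. We show that both defects are real. With the AdaGrad+ update, AdaVRAG converges at the accelerated rate for every $\eta>0$, but its worst-case constant grows as $\exp(\Theta(D^2/\eta^2))$. For the additive update and its power generalizations, we give matching upper and lower bounds. We then consider all monotone rules that see only the lengths of past steps. Each of them loses a factor $\Omega(\log\beta/\log\log\beta)$ even if it knows $D$, and none is both nearly linear in $\beta$ and polynomial in $D$. One further scalar, the distance from the initial point, removes the second obstruction.

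## 1 Introduction

**Table 1.** The constant $V$ in the gradient complexity $\mathcal O(n\log\log n+\sqrt{nV/\epsilon})$, up to constant factors. Here $L=\log(\beta/\gamma_0)$, and $\gamma_0$ is a small initial value. Entries without a citation are proved in this paper.

| Step size | Upper bound | Lower bound |
|---|---|---|
| AdaVRAE | $\beta(\eta^2+D^4/\eta^2)$ [14] | – |
| AdaVRAG, Option I, $\eta=D$ | $\beta D^2L$ [14] | $\beta D^2L$ |
| Option I, any $\eta$ | $\beta(\eta^2L+D^2)e^{CD^2/\eta^2}$ | $\beta(\eta^2L+D^2e^{cD^2/\eta^2})$ |
| Option II | $\beta^2\eta^2+D^4/\eta^2$ [14] | $\beta^2\eta^2+D^4/\eta^2$ |
| Any movement rule | – | $\beta D^2\frac{\log\beta}{\log\log\beta}$ for arbitrarily large $\beta$ |
| Any movement rule nearly linear in $\beta$ | – | superpolynomial in $D$ |
| Option III, $\eta\le D$ | $\beta D^2L\log^2\frac{2D}{\eta}+\beta D^4/\eta^2$ | – |

We consider the problem
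$$\min_{x\in\mathcal X}\Big\{F(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x)\Big\},$$
with convex $\beta$-smooth components $f_i$, a convex function $h$, and a compact convex domain of diameter at most $D$. When $\beta$ is known, accelerated VR methods solve it with nearly optimal gradient complexity [1, 13, 18].

Liu, Nguyen, Ene and Nguyen [14] gave two accelerated VR methods that do not need $\beta$. AdaVRAE accumulates differences of gradients. AdaVRAG needs only one projection per iteration and accumulates the movement of the iterates, either multiplicatively (Option I) or additively (Option II).

The guarantees differ. For AdaVRAE the constant is linear in $\beta$, and a wrong guess $\eta$ for the diameter costs a polynomial factor. For Option I the constant is of order $\beta\log\beta$, and nothing is proved unless $2\eta^2>D^2$. Option II accepts every $\eta$, but its constant is of order $\beta^2$. This leads us to ask:

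*Do the lengths of the steps carry enough information to set the step size as well as gradient differences do?*

**Our contributions:** We show that they do not.

1. We analyze Option I for every $\eta>0$. Underestimating the diameter preserves the accelerated rate, but it costs a factor $\exp(\Theta(D^2/\eta^2))$ in the worst case. We also show that the terms $\beta\log\beta$ and $\beta^2$ in [14] are tight.
2. We prove lower bounds for arbitrary monotone functions of the whole history of step lengths. With $D$ known, Option I is optimal in this class up to a $\log\log\beta$ factor. With $D$ unknown, no rule in the class has the kind of guarantee that AdaVRAE has.
3. We show that a version of Option I that also tracks the distance from the initial point is nearly linear in $\beta$ and polynomial in $D$.

All results hold for every $n$.

### 1.1 Related work

**Step sizes based on iterate movement:** These variants of AdaGrad [7] were developed for constrained problems in [3, 8], and Option I is the AdaGrad+ update of [8]. It accumulates squared norms of scaled gradient mappings. The recent accelerated gradient-mapping method of Wang and Yurtsever [21] again assumes $\eta>D/\sqrt2$ and is optimal up to logarithmic factors. We know of no earlier result showing that either feature is necessary.

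**Step sizes based on gradient differences:** Besides AdaVRAE, these include the universal VR methods of [17] and AdaGrad-Diff [4]. Bojovic, Salzo and Pontil [5] show that accumulating raw gradients fails on composite problems, and they point to gradient mappings and gradient differences as two remedies. Our results separate these remedies in the accelerated setting of [14]. Unlike the price of adaptivity in [6], our lower bounds involve no noise.

**Techniques:** Our upper bounds start from the one-step inequality of [14]. We divide the potential by the adaptive scale, a device used for AdaGrad on unbounded domains [15]. The use of the distance from the initial point comes from DoG [9, 12]. Our first hard instance combines a chain function [16] with the simplex used in Frank–Wolfe lower bounds [10]. The second is motivated by the view of acceleration as motion with vanishing friction [19]. Both fit a function to a prescribed trajectory, as in [20]. Attia and Koren [2] found a different exponential effect of acceleration, namely sensitivity to the initial point.

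### 1.2 Notation and problem setup

The norm is Euclidean, $t^+=\max\{t,0\}$, and $c,C$ denote positive absolute constants. We assume that $h$ is lower semicontinuous, and write $f=\frac1n\sum_if_i$ and $\Delta(x)=F(x)-F(x^*)$ for a minimizer $x^*$.

We use the parameters of [14]. Let $s_0=\lceil\log_2\log_24n\rceil$ and $c_0=(3+\sqrt{33})/4$, and set
$$a_s=1-(4n)^{-2^{-s}},\quad q_s=\frac1{a_s(1-a_s)}\qquad(s\le s_0),$$
$$a_s=\frac{c_0}{s-s_0+2c_0},\quad q_s=\frac{8(2-a_s)a_s}{3(1-a_s)}\qquad(s>s_0).$$
Let $A_s=n/(a_sq_s)$. Lemmas B.8 and B.9 of [14] give
$$\frac{(2-a_s)a_s}{1-a_s}\le q_s,\qquad(1-a_{s+1})A_{s+1}\le A_s,\qquad(1-a_1)A_1=\frac14.\tag{1}$$
Direct calculation gives
$$q_s\le24\sqrt n\,a_s\ \ (s\le s_0),\qquad q_s\le8a_s\ \text{ and }\ a_s\le\tfrac12\ \ (s>s_0).\tag{2}$$
We also write $Q(S)=\sum_{s\le S}n/q_s$. Then $Q(S)=\Theta(nS^2)$ for $S\ge2s_0$, and $Q(S)/A_S\to c_0/2<2$.

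## 2 Step size rules and convergence guarantees

We number the inner iterations consecutively, so epoch $s$ consists of $I_s=\{(s-1)n+1,\dots,sn\}$. The gradient estimator is that of SVRG [11].

> **Algorithm 1: AdaVRAG [14] with a general step size rule**
>
> **Input:** $x_0=u_0\in\mathcal X$ and $\gamma_0>0$.
>
> **For** $s=1,\dots,S$:
> - **For** $k\in I_s$:
>   - Set $y_k=a_sx_{k-1}+(1-a_s)u_{s-1}$ and draw $i$ uniformly from $\{1,\dots,n\}$.
>   - Set $g_k=\nabla f_i(y_k)-\nabla f_i(u_{s-1})+\nabla f(u_{s-1})$.
>   - Set $x_k=\arg\min_{x\in\mathcal X}\{\langle g_k,x\rangle+h(x)+\frac{\gamma_{k-1}q_s}2\|x-x_{k-1}\|^2\}$.
>   - Set $m_k=\|x_k-x_{k-1}\|$ and choose $\gamma_k\ge\gamma_{k-1}$.
> - Set $u_s=(1-a_s)u_{s-1}+\frac{a_s}n\sum_{k\in I_s}x_k$.
>
> **Return** $u_S$.

A *movement rule* consists of $\gamma_0>0$ and functions $\gamma_k=\Gamma_k(m_1,\dots,m_k)$ such that $\gamma_k\ge\gamma_{k-1}$ always holds. The functions may be discontinuous and may depend on $n$. Two examples are
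$$\text{Option I: }\ \gamma_k=\gamma_{k-1}\sqrt{1+m_k^2/\eta^2},\qquad\quad\text{power rule: }\ \gamma_k^{1/p}=\gamma_{k-1}^{1/p}+m_k^2/\eta^2\quad(p>0).$$
Option II is the power rule with $p=1$.

Fix $n$ and a rule. Consider all instances, in any dimension, with smoothness $\beta$, diameter at most $D$ and $\Delta(u_0)\le\beta D^2$. Let $V(\beta,D)$ be the infimum of the numbers $V$ such that, for each such instance and each $S$,
$$\Pr\big[\Delta(u_S)\le V/A_S\big]\ge2/3.$$
As in [14], such a bound gives accuracy $\epsilon$ after $\mathcal O(n\log\log n+\sqrt{nV/\epsilon})$ gradient evaluations. Our hard instances have identical components. The lower bounds therefore also hold in expectation and for every sampling order.

**Theorem 2.1 (Option I).** *Let $\eta,D>0$, $\beta\ge2000\sqrt n\,\gamma_0$ and $L=\log(\beta/\gamma_0)$. Option I satisfies*
$$c\,\beta\big(\eta^2L+D^2e^{cD^2/\eta^2}\big)\ \le\ V(\beta,D)\ \le\ 12\,\beta\big(\eta^2L+D^2\big)e^{14D^2/\eta^2}.$$
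*The upper bound needs only $\beta\ge\gamma_0$.*

The bounds agree up to a constant factor when $\eta=\Omega(D)$. They agree up to the constant in the exponent when $D^2/\eta^2\ge\log L$. The upper bound covers the value $\eta=D/2$ used in the experiments of [14], which the earlier analysis of Option I excludes.

**Theorem 2.2 (Option II and power rules).** *Let $p,\eta,D>0$ and $\beta\ge2000\sqrt n\,\gamma_0$. With constants depending only on $p$, the power rule satisfies*
$$V(\beta,D)=\Theta\big(\eta^2\beta^{1+1/p}+\eta^{-2p}D^{2+2p}\big).$$

This is the bound that Young's inequality gives for the ideal constant $\beta D^2$. Raising $p$ improves the dependence on $\beta$ and worsens the dependence on $D$. The next theorem shows that every movement rule faces such a conflict.

**Theorem 2.3 (All movement rules).** *Fix any $n$ and any movement rule.*

*(a) For every $D>0$,*
$$\limsup_{\beta\to\infty}\ \frac{V(\beta,D)}{\beta D^2}\cdot\frac{\log\log\beta}{\log\beta}\ \ge\ c.$$

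*(b) If $V(\beta,1)\le\beta^{1+o(1)}$ as $\beta\to\infty$, then $\log V(1,D)/\log D\to\infty$ as $D\to\infty$. If $V(\beta,1)=\mathcal O(\beta\log^r\beta)$ for some $r\ge0$, then $V(1,D)\ge\exp(\Omega(D^{2/(r+2)}))$.*

Part (a) applies even to a rule designed for the given $D$.

**Comparison to AdaVRAE:** For every $\eta>0$, Theorem A.1 of [14] bounds the corresponding constant of AdaVRAE by $\mathcal O(\Delta(u_0)+\gamma_0D^2+\beta(\eta^2+D^4/\eta^2))$. By Theorem 2.3, no movement rule gives AdaVRAG such a bound.

**Using one more scalar:** The obstruction in part (b) comes from the information given to the rule. Define *Option III* by
$$d_k=\max\Big\{\eta,\ \max_{j\le k}\|x_j-x_0\|\Big\},\qquad\eta_k=20\,d_k\log_2\frac{2d_k}\eta,\qquad\gamma_k=\gamma_{k-1}\sqrt{1+m_k^2/\eta_k^2}.$$

**Theorem 2.4 (Option III).** *If $0<\eta\le D$ and $\beta\ge\gamma_0$, then Option III satisfies*
$$V(\beta,D)=\mathcal O\Big(\beta D^2\log\frac{e\beta}{\gamma_0}\,\log^2\frac{2D}\eta+\frac{\beta D^4}{\eta^2}\Big).$$

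**Scope:** The lower bounds concern the point returned by Algorithm 1. They use many dimensions and many epochs, and we make no empirical claim. We leave open the $\log\log\beta$ gap, the best exponent in Theorem 2.3(b), and rules that may decrease $\gamma_k$.

### 2.1 Analysis outline

For the upper bounds, we divide the usual potential by $\gamma_k$ once $\gamma_k$ is large. An increase of $\gamma_k$ then only helps. It follows that the remaining squared movement $\sum m_k^2$ is $\mathcal O(D^2)$ in expectation, whatever the rule. This limits the further growth of $\gamma_k$ (Appendix A).

For the lower bounds, we produce the same step lengths in two ways.

In the first, $\gamma_k$ is too small. The iterates jump between the vertices of a simplex with prescribed step lengths. Each unit of squared movement late in the run adds $\Omega(\beta)$ to $V$, so a rule must react quickly (Appendix B).

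In the second, $\gamma_k$ may already be far larger than $\beta$. A long shallow slope builds up momentum $x-u$ of order $D$. The checkpoint then slides along a curved wall, which turns the momentum slowly. We place the faces of the wall so that the squared momentum decreases only by the squared movement, up to negligible terms. The total squared movement is therefore of order $D^2$, although every step is tiny. Option I responds by multiplying $\gamma_k$ by $\exp(\Omega(D^2/\eta^2))$, so here a rule must react slowly.

The difficulty is that the momentum must turn through a huge total angle while the wall stays convex. We achieve this by steering it along a curve whose Gram matrix is the Gaussian kernel (Appendix C). A movement rule cannot distinguish the two situations, which gives Theorem 2.3(b) (Appendix D).

## A Analysis of the upper bounds

In the next two lemmas, $(\gamma_k)$ is any positive nondecreasing sequence adapted to the run. We write $r_k=\|x_k-x^*\|$, and $\mathbb E_{k-1}$ for expectation conditional on the first $k-1$ iterations.

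### A.1 Single iteration progress

We need a conditional form of Lemma B.2 of [14], and include its short proof.

**Lemma A.1.** *There is an adapted sequence $P_k\ge0$ with $P_0=\Delta(u_0)/4$ and $P_{ns}\ge A_s\Delta(u_s)$ such that*
$$\mathbb E_{k-1}\big[2P_k+\gamma_{k-1}r_k^2+(\gamma_{k-1}-\beta)m_k^2\big]\le2P_{k-1}+\gamma_{k-1}r_{k-1}^2.$$

*Proof.* Let $k\in I_s$. Abbreviate $a=a_s$, $q=q_s$, $u=u_{s-1}$ and $y=y_k$, and put $\bar x_k=ax_k+(1-a)u$. Smoothness, Young's inequality and (1) give
$$f(\bar x_k)\le f(y)+a\langle g_k,x_k-x_{k-1}\rangle+\frac{1-a}{2\beta}\|g_k-\nabla f(y)\|^2+\frac{\beta aq}2m_k^2.$$
The estimator is unbiased, and Lemma A.2 of [14] gives
$$\mathbb E_{k-1}\|g_k-\nabla f(y)\|^2\le2\beta\big(f(u)-f(y)-\langle\nabla f(y),u-y\rangle\big).$$
Optimality of $x_k$ gives
$$\langle g_k,x_k-x^*\rangle+h(x_k)-h(x^*)\le\frac{\gamma_{k-1}q}2(r_{k-1}^2-r_k^2-m_k^2).$$
We combine these with the identity $a(x^*-x_{k-1})-(1-a)(u-y)=a(x^*-y)$ and the convexity of $f$ and $h$. The result is
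$$\mathbb E_{k-1}\Big[\frac2{aq}\big(\Delta(\bar x_k)-(1-a)\Delta(u)\big)+\gamma_{k-1}r_k^2+(\gamma_{k-1}-\beta)m_k^2\Big]\le\gamma_{k-1}r_{k-1}^2.$$
Define
$$P_k=\frac1{aq}\Big((sn-k)(1-a)\Delta(u)+\sum_{j\in I_s,\,j\le k}\Delta(\bar x_j)\Big).$$
Convexity gives $P_{ns}\ge A_s\Delta(u_s)$. We also have $P_k-P_{k-1}\le(\Delta(\bar x_k)-(1-a)\Delta(u))/(aq)$. This is an equality inside an epoch, and at the first iteration of an epoch it follows from (1). ∎

### A.2 Bound for the total movement

**Lemma A.2.** *Suppose that $\sum_k(\beta-\gamma_{k-1})^+m_k^2\le W$ in every run. Let*
$$\lambda\ge\max\{2\beta,\ (W+\Delta(u_0))/D^2\},\qquad M_\lambda=\sum_{k:\,\gamma_{k-1}\ge\lambda}m_k^2.$$
*Then $\mathbb EM_\lambda\le4D^2$. Moreover, with probability at least $5/6$, all $S$ satisfy $A_S\Delta(u_S)\le6D^2\max\{\lambda,\gamma_{nS}\}$.*

*Proof.* Put $\tilde\gamma_k=\max\{\gamma_k,\lambda\}$ and $\tau_k=\gamma_k/\tilde\gamma_k$. Both sequences are nondecreasing. Define
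$$Y_k=\frac{2P_k}{\tilde\gamma_k}+\tau_kr_k^2+(1-\tau_k)D^2+\frac W\lambda+\sum_{j\le k}\frac{\gamma_{j-1}-\beta}{\tilde\gamma_{j-1}}m_j^2.$$
Since $P_k\ge0$ and $r_k\le D$, replacing $\tilde\gamma_k,\tau_k$ by $\tilde\gamma_{k-1},\tau_{k-1}$ can only increase $Y_k$. Dividing Lemma A.1 by $\tilde\gamma_{k-1}$ therefore shows that $(Y_k)$ is a supermartingale.

The last two terms of $Y_k$ add up to at least $\frac12\sum_{j\le k:\,\gamma_{j-1}\ge\lambda}m_j^2$, and the other terms are nonnegative. Also $Y_0\le2D^2$. This proves the first claim. Ville's maximal inequality gives $\sup_kY_k\le12D^2$ with probability at least $5/6$, which proves the second. ∎

### A.3 Putting all together

*Upper bounds in Theorems 2.1 and 2.2.* All but at most one of the iterations with $\gamma_{k-1}<\beta$ also have $\gamma_k<\beta$. Moreover, $m_k^2\le(\eta^2+D^2)\log(1+m_k^2/\eta^2)$. We can therefore take
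$$W=\beta\big(D^2+2(\eta^2+D^2)L\big)\ \text{ for Option I},\qquad W=\beta\big(D^2+\eta^2\beta^{1/p}\big)\ \text{ for the power rule}.$$
Let $\lambda=\beta+W/D^2$. By Markov's inequality, with probability at least $2/3$ the second claim of Lemma A.2 holds and $M_\lambda\le24D^2$. Counting also the step that crosses $\lambda$, we obtain respectively
$$\sup_k\gamma_k\le\lambda e^{25D^2/(2\eta^2)},\qquad\sup_k\gamma_k\le\big(\lambda^{1/p}+25D^2/\eta^2\big)^p.$$
The stated bounds follow from $\eta^2+D^2\le\eta^2e^{D^2/\eta^2}$ and $\beta D^2\le\eta^2\beta^{1+1/p}+\eta^{-2p}D^{2+2p}$. ∎

*Proof of Theorem 2.4.* Let $L=\log(\beta/\gamma_0)$, $J=\lceil\log_2(2D/\eta)\rceil$ and $R_j=2^j\eta$. For $1\le j\le J$, run the algorithm with the same samples on
$$\mathcal X_j=\{x\in\mathcal X:\|x-x_0\|\le R_j\}.$$
This run agrees with the original one as long as the latter has $d_k\le R_j$.

On $\mathcal X_j$ we have $10m_k\le\eta_k\le20(j+1)R_j$. As above, we can take $W=400(j+1)^2R_j^2(1+4L)\beta$. Hence Lemma A.2 applies to every $\mathcal X_j$, with diameter $2R_j$ and the common threshold
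$$\lambda=100(J+1)^2(1+4L)\beta+\Delta(u_0)/\eta^2.$$
If $j\ge1$ is minimal with $d_k\le R_j$, then $\eta_k\ge10jR_j$. Therefore the original run satisfies
$$\mathbb E\sum_{k:\,\gamma_{k-1}\ge\lambda}\frac{m_k^2}{\eta_k^2}\le\sum_{j\ge1}\frac{16}{100j^2}<\frac13.$$
With probability at least $5/6$ this sum is at most $2$, and then $\sup_k\gamma_k\le3\lambda$. To finish, apply the second claim of Lemma A.2 to $\mathcal X_J=\mathcal X$, and note that $2R_J\le8D$. ∎

## B Instances on which a small $\gamma_k$ or a large $\gamma_k$ is costly

Call an instance *plain* if $h=0$ and $f_1=\dots=f_n$. Then $g_k=\nabla f(y_k)$ and the run is deterministic.

The *product* of plain instances has the product domain and the sum of the objectives. Its blocks run separately, with a common sequence $(\gamma_k)$. Squared step lengths, squared diameters and gaps add, and the smoothness is the largest among the blocks.

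For $T>ns_0$, call an index $k$ *late* if $(T+ns_0)/2\le k<T$. For positive $m_1,\dots,m_T$, put $m_0=m_1$ and $m_{T+1}=m_T$, and define
$$\underline m_k=\min\{m_{k-1},m_k,m_{k+1}\},\qquad\mathrm{TV}=\sum_{k=1}^{T-1}|m_{k+1}^2-m_k^2|.$$

### B.1 Prescribing the step lengths

**Lemma B.1.** *For any $\beta>0$ and positive $m_1,\dots,m_T$, there is a plain $\beta$-smooth instance with squared diameter at most $\max_km_k^2+\mathrm{TV}/2$ and $\Delta(u_0)\le\beta m_1^2/16$ that has the following property. Suppose that*
$$16\,\frac{q_s}{a_s}\,\gamma_{k-1}m_k^2\le\beta\,\underline m_k^2\qquad\text{for all }k\le T,\text{ where }k\in I_s.\tag{3}$$
*Then the first $T$ step lengths are $m_1,\dots,m_T$, and all later steps have length zero. If also $T>ns_0$, then $S=\lceil T/n\rceil$ satisfies*
$$A_S\Delta(u_S)\ge c\beta\sum_{k\text{ late}}\underline m_k^2.$$

*Proof.* Take orthonormal vectors $e_0,\dots,e_T,e_1',\dots,e_T'$. Define
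$$r_k=\frac{\min\{m_k,m_{k+1}\}}{\sqrt2},\qquad z_k=r_ke_k+\sum_{j=1}^k\sqrt{m_j^2-r_{j-1}^2-r_j^2}\;e_j'.$$
Let $\mathcal X=\operatorname{conv}\{z_0,\dots,z_T\}$ and $u_0=z_0$. The expressions under the square roots sum to $\mathrm{TV}/2$, which gives the diameter bound. We also have
$$\|z_k-z_{k-1}\|=m_k,\qquad\langle z_k-z_{k-1},z_j-z_k\rangle\ge-m_k^2\quad\text{for all }j.\tag{4}$$
The linear functions $\xi_k(x)=\langle e_k,x\rangle/r_k$ are the barycentric coordinates on $\mathcal X$.

The intended trajectory is $x_k=z_{\min\{k,T\}}$. It determines all the points $u_s$ and $y_k$. For $k\in I_s$ with $k\le T$, put
$$b_k=(1-a_s)\xi_{k-1}(u_{s-1}),\qquad\mu_k=\beta a_s\underline m_k^2/16,$$
and define
$$f(x)=\frac\beta{16}\sum_{k=1}^T\underline m_k^2\Big(\big(\xi_{k-1}(x)-\xi_k(x)-b_k\big)^+\Big)^2+\sum_{k=1}^{T-1}\mu_k\xi_k(x).$$
Each coordinate occurs in at most two squares, and $\underline m_k^2\le2\min\{r_{k-1},r_k\}^2$. Hence $f$ is convex and $\beta$-smooth. Its minimum on $\mathcal X$ is $f(z_T)=0$, and $f(z_0)\le\beta m_1^2/16$.

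For $k\in I_s$, the quantity $\xi_{k-1}-\xi_k-b_k$ equals $a_s$ at $y_k$. It is nonpositive at every other query point $y_l$:

- In earlier epochs, $\xi_{k-1}(y_l)=0$.
- In epoch $s$, $\xi_{k-1}(y_l)=b_k$.
- In later epochs, $\xi_{k-1}(y_l)=\pi\xi_{k-1}(u_s)$ and $\xi_k(y_l)\ge\pi\xi_k(u_s)$ for some $\pi\in(0,1)$. If $k$ is first in its epoch, then $\xi_{k-1}(u_s)=b_k$. Otherwise $\xi_{k-1}(u_s)=a_s/n\le\xi_k(u_s)$.

It follows that $\langle g_k,z_k\rangle\le-\mu_k$ and $\langle g_k,z_j\rangle\ge0$ for $j\ne k$. By (3) and (4),
$$\langle g_k+\gamma_{k-1}q_s(z_k-z_{k-1}),\,z_j-z_k\rangle\ge0\quad\text{for all }j.$$
This is the optimality condition for $x_k=z_k$. After iteration $T$, only the linear part of $f$ contributes to the gradient, and $z_T$ minimizes it. By induction, the run follows the intended trajectory.

Finally, let $k\in I_s$ be late. Then $s>s_0$ and $S-s\le s-s_0$. Thus $a_s\ge a_S$ and $\sum_{l=s+1}^Sa_l\le c_0$, so
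$$\xi_k(u_S)=\frac{a_s}n\prod_{l=s+1}^S(1-a_l)\ge\frac{a_S}ne^{-2c_0}.$$
The last claim follows from $f(u_S)\ge\sum_{k\text{ late}}\mu_k\xi_k(u_S)$ and $A_S\ge n/(8a_S^2)$. ∎

### B.2 A slow coordinate

**Lemma B.2.** *Fix $T$ and $\gamma_0,\bar\gamma,D,\tau>0$. There is a linear instance on $[0,D/2]$ with $\Delta(u_0)\le\tau$ such that, for every nondecreasing sequence starting at $\gamma_0$:*

1. *$\sum_{k\le T}m_k^2\le\tau$;*
2. *if $\gamma_T\ge\bar\gamma$, then $A_S\Delta(u_S)\ge\bar\gamma D^2/32$ for some $S$.*

*Proof.* Take $S$ large, $u_0=0$ and $f(x)=-\varepsilon x$ with $\varepsilon=\bar\gamma D/(8A_S)$. Each step in epoch $s$ has length at most $\varepsilon/(\gamma_{k-1}q_s)$. Since $\varepsilon\to0$ as $S\to\infty$, both bounds involving $\tau$ hold. If $\gamma_T\ge\bar\gamma$, then
$$u_S\le\varepsilon\big(Q(T)/\gamma_0+Q(S)/\bar\gamma\big)\le2\varepsilon A_S/\bar\gamma=D/4.$$
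Hence $\Delta(u_S)\ge\varepsilon D/4$. ∎

## C Large movement without large curvature

In this section we prove the following lemma. The smoothness $\beta$ may be arbitrarily small compared with $\gamma_k$.

**Lemma C.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\beta,R>0$, and let a movement rule take values in $[\gamma_0,\bar\gamma]$. Let*
$$\Lambda\ge\max\{2,n,\bar\gamma/\gamma_0,\bar\gamma/\beta\},\qquad0<\theta\le\Lambda^{-C_1},\qquad1\le K\le\Lambda.$$
*Suppose that the rule satisfies*
$$\gamma_k\le K\gamma_j\quad\text{whenever }\ \theta^{-1}\le j\le k\le\theta^{-7}\ \text{ and }\ \textstyle\sum_{i\le k}m_i^2\le\theta R^2.\tag{5}$$
*Then there are a plain $\beta$-smooth instance on a ball of radius $3R$, with $\Delta(u_0)\le\beta R^2$, and an integer $T\in[\theta^{-5},\theta^{-7}]$, such that the first $T$ step lengths satisfy*
$$\theta^{13}R\le m_k\le\sqrt\theta R,\qquad\mathrm{TV}\le\theta R^2,\qquad\sum_{k\text{ late}}m_k^2\ge\frac{c_1R^2}{(1+\log K)^2}.$$

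Condition (5) always holds with $K=\Lambda$.

By rescaling, assume $R=1$. The symbols $\mathcal O_\Lambda$ and $\Theta_\Lambda$ hide factors bounded by absolute powers of $\Lambda$. We choose $C_1$ last, so that $\theta$ is negligible against all such factors.

We work in $L^2(\mathbb R)$ with the curve $w(\alpha)=(2/\pi)^{1/4}e^{-(\,\cdot\,-\alpha)^2}$. It satisfies
$$\langle w(\alpha),w(\alpha')\rangle=e^{-(\alpha-\alpha')^2/2},\qquad\|w'\|=1,\qquad\|w''\|=\sqrt3.$$
Only finitely many points of the curve are used, and the instance lives in their span. We start at the origin and call $p_s=x_{ns}-u_s$ the *momentum*.

### C.1 Building up momentum

Consider first the unconstrained run with constant gradient $-\varepsilon w(0)$, where $\varepsilon=\bar\gamma\theta^{12}$. Identify the line through $w(0)$ with $\mathbb R$. Steps in epoch $s$ have length $\Theta_\Lambda(\theta^{12}s)$. The sequences $x_k$ and $u_s$ increase, and $p_s\ge0$.

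Let $k_1,k_2,k_3$ be the first iterations at which $x_k$ reaches $\frac14,\frac12,1$. All three are $\Theta_\Lambda(\theta^{-6})$. Up to iteration $k_3$, both the step lengths and the total squared movement are $\mathcal O_\Lambda(\theta^6)$. By (5), $\gamma_{k_3}\le K\gamma_{k_1}$.

Let $S'$ and $S''$ be the epochs containing $k_2$ and $k_3$. Then
$$\frac18\le x_{k_2}-x_{k_1}\le\frac{\varepsilon Q(S')}{\gamma_{k_1}},\qquad\frac{\varepsilon Q(S''-1)}{\gamma_{k_3}}\le1.$$
Thus $S''/S'=\mathcal O(\sqrt K)$, and $\sum_{S'<s\le S''}a_s=\mathcal O(1+\log K)$.

Let $\rho=\max_{S'\le s\le S''}p_s$, attained at $s=S_0$. Since $(1-a_s)(u_s-u_{s-1})\le a_sp_s$, we have
$$\frac14\le x_{nS''}-x_{nS'}\le p_{S''}+u_{S''}-u_{S'}\le\rho\Big(1+2\sum_{S'<s\le S''}a_s\Big).$$
Consequently,
$$\frac c{1+\log K}\le\rho\le1.1.\tag{6}$$

We keep the first $S_0$ epochs of this run. All their query points are at most $u_{S_0}+\mathcal O_\Lambda(\theta^{12})$, because $|y_k-u_s|\le a_s\sum_{i\in I_s}m_i$ for $k\in I_s$.

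From now on, $a_j,q_j,p_j,I_j$ refer to epoch $S_0+j$, and $U_j=u_{S_0+j}$. We write $a$ and $q$ for the parameters of epoch $S_0$. Both are $\Theta_\Lambda(\theta^6)$, and $p_0=\rho w(0)$.

### C.2 Choice of the step lengths

We will arrange that all gradients in epoch $j\ge1$ equal $G\nu_j$, where $\nu_j$ is a unit vector and $G=6\theta\bar\gamma q/n$. The step lengths are then
$$m_k=\frac G{\gamma_{k-1}q_j}\qquad(k\in I_j).$$
Together with the rule, this recursion determines all $m_k$ and $\gamma_k$ *before any direction is chosen*.

For $j\le\theta^{-3}$, we have $a_j\in[a/2,a]$, $q_j\in[q/2,q]$ and $m_k=\Theta_\Lambda(\theta)$. Let $N$ be the first epoch by which these new steps have total squared length at least $\rho^2/2$. Then $N=\mathcal O_\Lambda(\theta^{-2})$. Set $T=n(S_0+N)$.

Write $m_{j,1}\ge\dots\ge m_{j,n}$ for the lengths in epoch $j$, and define $\delta_j$ and $\sigma_j$ by
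$$\delta_j=\sum_tm_{j,t},\qquad\sigma_j\delta_j=\frac1n\sum_t(n-t+1)m_{j,t}.$$
Then $6\theta\le\delta_j\le\mathcal O_\Lambda(\theta)$ and $\sigma_j\in[\frac12,1]$. The updates become
$$p_j=(1-a_j)p_{j-1}-(1-a_j\sigma_j)\delta_j\nu_j,\qquad U_j=U_{j-1}+a_jv_j,\tag{7}$$
where
$$v_j=p_{j-1}-\sigma_j\delta_j\nu_j=\frac{(1-\sigma_j)p_{j-1}+\sigma_jp_j}{1-a_j\sigma_j}.\tag{8}$$
Each query point of epoch $j$ has the form $U_j+t\nu_j$ with $|t|\le a_j\delta_j$.

The identity $(2\sigma_j-1)\delta_j=\delta_j/n+\frac1n\sum_t(n+1-2t)m_{j,t}$ gives
$$(2\sigma_j-1)\delta_j^2\le\sum_tm_{j,t}^2+n\delta_j(m_{j,1}-m_{j,n}).\tag{9}$$
Since $1/\gamma_k$ is nonincreasing,
$$\sum_{j\le N}(m_{j,1}-m_{j,n})\le\frac{2G}{q\gamma_0}=\mathcal O_\Lambda(\theta).\tag{10}$$

### C.3 Choice of the directions

Fix an integer $1\le J_0\le\mathcal O_\Lambda(1)$ such that
$$a_1\theta J_0\ge2G/\beta+\max_{j\le N}a_j\delta_j.\tag{11}$$
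Put $\chi_j=\theta(J_0+1-j)^+$ and $\lambda_j=\sigma_j\delta_j+\chi_j+\theta^2$. The terms $\chi_j$ will carry the checkpoint far enough into the wall for the gradient norm to equal $G$.

**Lemma C.2.** *There are unit vectors $\nu_1,\dots,\nu_N$ and numbers $0=\alpha_0<\dots<\alpha_N$ such that (7) gives $p_j=\rho_jw(\alpha_j)$ with $\rho/2\le\rho_j\le1.2$. Moreover,*
$$\langle\nu_j,p_{j-1}\rangle=\lambda_j,\qquad\|\nu_{j+1}-\nu_j\|=\mathcal O_\Lambda(\theta).$$

*Proof.* We proceed by induction. For a unit vector $\zeta\perp p_{j-1}$, consider
$$\nu_j=\frac{\lambda_j}{\rho_{j-1}}w(\alpha_{j-1})-\sqrt{1-\lambda_j^2/\rho_{j-1}^2}\;\zeta.$$
By (7), $p_j=\rho_j(\cos\phi\,w(\alpha_{j-1})+\sin\phi\,\zeta)$. Here $\rho_j$ and $\phi$ do not depend on $\zeta$, and $0<\phi\le\mathcal O_\Lambda(\theta)$.

Define $\alpha_j>\alpha_{j-1}$ by $e^{-(\alpha_j-\alpha_{j-1})^2/2}=\cos\phi$, and choose
$$\zeta=\frac{w(\alpha_j)-\cos\phi\,w(\alpha_{j-1})}{\sin\phi}.$$
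Then $p_j=\rho_jw(\alpha_j)$. Taylor's theorem gives $\zeta=w'(\alpha_{j-1})+\mathcal O(\phi)$. Hence $\nu_j=-w'(\alpha_{j-1})+\mathcal O_\Lambda(\theta)$, which gives the bound on consecutive directions.

Taking squared norms in (7), we get
$$\rho_j^2=\rho_{j-1}^2-(2\sigma_j-1)\delta_j^2-2\delta_j(\chi_j+\theta^2)+\mathcal O(a).$$
We sum this identity using (9), (10), $\sum_j\chi_j\le\theta J_0^2$ and $N=\mathcal O_\Lambda(\theta^{-2})$. This yields
$$\rho^2-\sum_{l=1}^j\sum_tm_{l,t}^2-\mathcal O_\Lambda(\theta)\ \le\ \rho_j^2\ \le\ \rho^2+\mathcal O_\Lambda(\theta).$$
The double sum is at most $\rho^2/2+\mathcal O_\Lambda(\theta^2)$. By (6), the induction continues. ∎

### C.4 Convexity of the wall

Define $\kappa_j=\sum_{l=1}^ja_l\chi_l$, $z_0=U_0$ and $z_j=U_j-\kappa_j\nu_j$. Note that $\kappa_j\le a\theta J_0^2$. The next lemma shows that $z_1,\dots,z_N$ lie on the boundary of one convex set, with outer normals $\nu_1,\dots,\nu_N$.

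**Lemma C.3.** *For $1\le j\le N$, we have $\langle\nu_j,w(0)\rangle>0$. For $0\le l\le N$ with $l\ne j$, we have $\langle\nu_j,z_j-z_l\rangle\ge a\theta^2/4$.*

*Proof.* Fix $j$. Put $J=16J_0^2$ and $b_i=\langle\nu_j,v_i\rangle-\chi_i$. By Lemma C.2 and (8), $b_j=\theta^2$.

*Indices near $j$.* For $|i-j|\le J$, Lemma C.2 gives $\langle\nu_j,\nu_i\rangle=1-\mathcal O_\Lambda(\theta^2)$. By (7) and (8),
$$v_i-v_{i-1}=-(1-\sigma_{i-1})\delta_{i-1}\nu_{i-1}-\sigma_i\delta_i\nu_i+\mathcal O(a).$$
Since $\sigma_i\delta_i\ge3\theta$ and $\chi_{i-1}-\chi_i\le\theta$, the sequence $b_i$ drops by at least $\theta$ at each step of this window. Therefore
$$b_i\ge\theta\quad(j-J\le i<j),\qquad b_i\le-\theta/2\quad(j<i\le j+J).\tag{12}$$

*Indices far from $j$.* By (7), $\nu_j=Bw(\alpha_{j-1})-B'w(\alpha_j)$ with $B,B'>0$. The ratio
$$\frac{\langle w(\alpha_j),w(\alpha)\rangle}{\langle w(\alpha_{j-1}),w(\alpha)\rangle}$$
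is the exponential of an increasing affine function of $\alpha$. So $\alpha\mapsto\langle\nu_j,w(\alpha)\rangle$ changes sign exactly once, from positive to negative.

It is positive at $\alpha_{j-1}$, and hence at $\alpha_0,\dots,\alpha_{j-1}$. This proves the first claim. By (8), it also gives $b_i\ge-\chi_i$ for all $i<j$.

Suppose $j+J\le N$. Then $\chi_{j+J}=0$, and (12) gives $\langle\nu_j,v_{j+J}\rangle<0$. By (8), the sign has changed by $\alpha_{j+J}$. Hence $b_i\le0$ for all $i>j+J$.

*Summation.* We have
$$\langle\nu_j,z_j-z_l\rangle=\Sigma_l-\kappa_l\big(1-\langle\nu_j,\nu_l\rangle\big),\qquad\Sigma_l=\begin{cases}\sum_{i=l+1}^ja_ib_i,&l<j,\\[2pt]-\sum_{i=j+1}^la_ib_i,&l>j,\end{cases}$$
where the subtracted term is zero for $l=0$.

If $|l-j|\le J$, then $\Sigma_l\ge a\theta^2/2$, and the subtracted term is $\mathcal O_\Lambda(a\theta^3)$.

If $|l-j|>J$, then (12) provides $J$ summands that are each at least $a\theta/4$. The other summands total at least $-a\theta J_0^2$. Thus $\Sigma_l\ge3a\theta J_0^2$, while the subtracted term is at most $2a\theta J_0^2$. ∎

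### C.5 Putting all together

*Proof of Lemma C.1.* Let
$$\mathcal C=\{x:\langle\nu_j,x-z_j\rangle\le0\text{ for }1\le j\le N\}.$$
By Lemma C.3, this set contains every $z_j$ and the ray $\{U_0+tw(0):t\le a\theta^2/4\}$.

For $b>0$, let $H_b(t)=\max_{0\le g\le b}\{gt-g^2/\beta\}$. This function is convex and $\beta/2$-smooth. It vanishes for $t\le0$ and has slope $b$ for $t\ge2b/\beta$. Define
$$f(x)=H_G\big(\operatorname{dist}(x,\mathcal C)\big)+H_\varepsilon\big(a\rho/8-\langle w(0),x-U_0\rangle\big).$$
The first term is a Moreau envelope of $G\operatorname{dist}(\cdot,\mathcal C)$, so $f$ is convex and $\beta$-smooth. We check that it has the prescribed gradients.

The query points of the first $S_0$ epochs lie on the ray above, so the first term contributes nothing there. The argument of the second term is at least $a\rho/8-\mathcal O_\Lambda(\theta^{12})\ge2\varepsilon/\beta$. The gradient is therefore $-\varepsilon w(0)$.

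Now let $y=U_j+t\nu_j$ be a query point of a later epoch $j\le N$. By (8), $\langle w(0),v_i\rangle\ge0$ for every $i$. Hence
$$\langle w(0),y-U_0\rangle\ge a_1(\rho-\delta_1)-a_j\delta_j\ge a\rho/8,$$
and the second term contributes nothing. By (11), $y=z_j+t'\nu_j$ with $t'\ge2G/\beta$. Its projection onto $\mathcal C$ is $z_j$, so $\nabla f(y)=G\nu_j$.

All prescribed iterates have norm less than $3$. By induction, the run on the ball of radius $3$ follows the prescribed trajectory. Also $\Delta(u_0)\le f(0)\le2\varepsilon\le\beta$.

We have $T=\Theta_\Lambda(\theta^{-6})$, and the bounds on individual lengths follow from Sections C.1 and C.2. The first $S_0$ epochs contribute $\mathcal O_\Lambda(\theta^6)$ to $\mathrm{TV}$. Afterwards, $m_k^2=G^2\gamma_{k-1}^{-2}q_j^{-2}$ is a product of two monotone sequences. Its variation, including the initial jump, is $\mathcal O_\Lambda(\theta^2)$.

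Finally, all iterations of the last $N$ epochs are late, except for iteration $T$. Their squared lengths sum to at least $\rho^2/4$, and (6) completes the proof. ∎

## D Analysis of the lower bounds

Throughout this section, $R=D/12$. We use products of at most three blocks: a simplex from Lemma B.1, a slow coordinate from Lemma B.2 with $\tau$ sufficiently small, and a ball from Lemma C.1. Each product below has diameter at most $D$ and initial gap at most $\beta D^2$.

To apply Lemma C.1 inside a product, we absorb the other blocks into the rule. Fix those blocks and a number $\bar\gamma\ge\gamma_0$. Given inputs $m_1',m_2',\dots$, simulate the fixed blocks, adding $(m_k')^2$ to the squared length reported to the original rule. Output $\min\{\gamma_k,\bar\gamma\}$.

This *induced rule* is a movement rule with values in $[\gamma_0,\bar\gamma]$. In the full product, either $\gamma_T\ge\bar\gamma$, or the first $T$ steps in the ball coincide with its run under the induced rule.

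Whenever we use Lemma C.1, we first choose $\theta$. We then choose the slow coordinate, with horizon $\lceil\theta^{-7}\rceil$ and $\tau\le\theta R^2$. The ball is constructed last.

### D.1 Option I and the power rules

*Lower bounds in Theorems 2.1 and 2.2.* It suffices to bound $V$ below by each summand separately.

*The first summand.* Let $\hat\gamma_k$ be the values of the rule when all lengths equal $m\le D/2$. Let $T_0$ be the first index with $\hat\gamma_{T_0}\ge\beta/256$. For small $m$, we have $\hat\gamma_{ns_0}\le2\gamma_0$, and at least $T_0/3$ indices are late for the horizon $T_0$.

By (2) and $\beta\ge2000\sqrt n\gamma_0$, condition (3) holds for the constant lengths $m$ whenever $\gamma_k\le2\hat\gamma_k$ for all $k<T_0$. Lemma B.1 therefore gives $V(\beta,D)\ge c\beta T_0m^2$. For Option I and the power rule, respectively,
$$T_0m^2\ge2\eta^2\log\frac\beta{256\gamma_0},\qquad T_0m^2\ge\eta^2\big((\beta/256)^{1/p}-\gamma_0^{1/p}\big).$$
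This gives the first summand in both theorems.

*The second summand for Option I.* Put $M=c_1R^2/(1+\log2)^2$ and
$$\bar\gamma=\frac\beta{256}\,e^{M/(4\eta^2)}.$$
Take the simplex just constructed and a slow coordinate as the fixed blocks. Choose $\theta$ small enough for Lemma C.1, and such that $T_0\le1/\theta$ and $2T_0\theta R^2\le\eta^2$.

Under Option I, additional squared movement of at most $\eta^2$ multiplies $\gamma_k$ by at most $e^{1/2}<2$. With such a perturbation, the simplex block still takes its $T_0$ prescribed steps and then stops. Hence the induced rule satisfies (5) with $K=2$.

Add the ball from Lemma C.1, and suppose that $\gamma_T<\bar\gamma$. The ball and the slow coordinate contribute squared movement at most $\eta^2$ in the first $T_0$ steps, so $\gamma_{T_0}\ge\beta/256$. The late steps in the ball come after iteration $T_0$. Each has length at most $\eta$, and their squares sum to at least $M$. Since $\sqrt{1+t}\ge e^{t/4}$ on $[0,1]$, we get $\gamma_T\ge\bar\gamma$, a contradiction.

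Thus $\gamma_T\ge\bar\gamma$, and Lemma B.2 gives $V(\beta,D)\ge\bar\gamma D^2/32$.

*The second summand for the power rule.* Use only a slow coordinate and a ball, with $\bar\gamma=(\gamma_0^{1/p}+M/\eta^2)^p$. Condition (5) holds with $K=2$ for small $\theta$. The same argument gives $\gamma_T\ge\bar\gamma$, and hence $V(\beta,D)\ge\bar\gamma D^2/32$. ∎

### D.2 Arbitrary movement rules

*Proof of Theorem 2.3(a).* Let $\hat\gamma_k$ be the values of the rule when all lengths equal $D/2$, and put $\beta_T=400\sqrt n\,\hat\gamma_{T-1}$. We first show that
$$V(\beta_T,D)\ge\hat\gamma_TD^2/32\qquad\text{for all }T\ge1.\tag{13}$$

Take a slow coordinate for the horizon $T$ and $\bar\gamma=\hat\gamma_T$. Let $m_k'$ be its step lengths under the sequence $(\hat\gamma_k)$. Take a simplex with smoothness $\beta_T$ and lengths $\sqrt{D^2/4-(m_k')^2}$.

For small $\tau$ these lengths are nearly constant, so (3) holds by (2). By induction, the first $T$ steps in the product have length exactly $D/2$. Thus $\gamma_T=\hat\gamma_T$, and (13) follows from Lemma B.2.

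We may assume that the limit superior in the theorem is finite. Since $V$ is nondecreasing in $\beta$, every large $B$ then satisfies
$$V(\beta,D)\le\beta D^2\log B\qquad\text{for all }\beta\in[\beta_1,B].$$
By (13), $\beta_T\le B$ implies $\beta_{T+1}\le12800\sqrt n\,(\log B)\,\beta_T$. Hence, for large $B$,
$$\beta_T\le B\quad\text{at}\quad T=\Big\lfloor\frac{\log B}{2\log\log B}\Big\rfloor.$$
Apply Lemma B.1 with smoothness $B$ and $T$ lengths equal to $D/2$. It gives $V(B,D)\ge cBD^2T$. ∎

*Proof of Theorem 2.3(b).* Let $D$ be large. We may assume that $V(1,D)<\infty$. Put
$$\bar\gamma=\gamma_0+\frac{32V(1,D)}{D^2},\qquad\Lambda=\max\{2,n,D,\bar\gamma,\bar\gamma/\gamma_0\},\qquad\theta=\Lambda^{-C_2},$$
where $C_2\ge C_1$ is a large absolute constant.

Form the product of a slow coordinate and the ball from Lemma C.1, with $\beta=1$ and $K=\Lambda$. If $\gamma_T\ge\bar\gamma$, Lemma B.2 would give $V(1,D)\ge\bar\gamma D^2/32>V(1,D)$. Hence $\gamma_T<\bar\gamma$.

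Let $m_1,\dots,m_T$ be the step lengths of this product. They satisfy
$$\theta^{13}R\le m_k\le\sqrt{2\theta}\,R,\qquad\mathrm{TV}\le3\theta R^2,$$
and therefore
$$\sum_{k\text{ late}}\underline m_k^2\ge\sum_{k\text{ late}}m_k^2-2\,\mathrm{TV}\ge\frac{cD^2}{\log^2\Lambda}.$$

Apply Lemma B.1 to these same lengths, with smoothness $B=\Lambda^{C_3}$. For a large absolute constant $C_3$ we have $B\ge384\sqrt n\,\bar\gamma\theta^{-26}$, so (3) holds for the sequence $(\gamma_k)$ of the product run. By induction, the rule sees the same lengths on the simplex and returns the same values.

The simplex has squared diameter at most $4\theta R^2\le1$ and initial gap at most $B$. Therefore
$$\frac{V(\Lambda^{C_3},1)}{\Lambda^{C_3}}\ge\frac{cD^2}{\log^2\Lambda}.$$

If $V(\beta,1)\le\beta^{1+o(1)}$, this forces $\log\Lambda/\log D\to\infty$. If $V(\beta,1)=\mathcal O(\beta\log^r\beta)$, it forces $\log\Lambda=\Omega(D^{2/(r+2)})$. Since $n$ and $\gamma_0$ are fixed, $\Lambda=\mathcal O(D+V(1,D))$, and both claims follow. ∎
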